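# A Dichotomy for Value-Directed Compression of Relational POMDPs with Local Actions

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask which POMDPs can be compressed, and what their compressions must look like. We answer both questions for relational domains with *local actions*: the effect, observation and reward of an action involve a bounded number of objects, and all other facts evolve independently. For every such domain, the dimension of the best lossless value-directed compression of the $n$-object instance is either eventually a polynomial in $n$ or $\Omega(2^n/\sqrt n)$, even if continuous nonlinear compressions are allowed. The first case occurs exactly when joint marginals over a bounded number of objects suffice, and the optimal compression can then be found in time polynomial in $n$. Which case holds is decidable if all predicates are at most unary and the independent evolution is invertible. It is undecidable if either condition is dropped. Finally, for any fixed domain, discount and error tolerance, marginals over boundedly many objects are within a constant factor of the smallest linear compression from which all policies can be evaluated to that tolerance.

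## 1 Introduction

The state space of a partially observable Markov decision process (POMDP) is typically exponential in the size of its description. Poupart and Boutilier [10] proposed to keep only the part of the belief state that is needed to predict rewards, and showed that the best linear compression of this kind is a Krylov subspace. They described how context-specific independence and additive separability [9] can reveal small invariant subspaces. They also observed that neither method need find the optimal compression. They argued that compressibility must almost always reflect some structure, and asked whether other kinds of structure could be exploited.

To ask whether a compression is small, one needs a family of POMDPs of growing size. We use *relational domains* [13, 16], in which a fixed list of action schemas is applied to $n$ objects. We assume that actions are local: each one reads and changes the facts about a bounded number of objects, and the remaining facts evolve independently. The probability tables are otherwise arbitrary, so any algebraic coincidence among them is available to the compression.

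In this paper, we show that in such domains all substantial lossless compression is additively separable. Either every vector of the Krylov subspace is a sum of terms that each mention at most $d$ objects, for a constant $d$, or the subspace has dimension $\Omega(2^n/\sqrt n)$. Growth rates such as $n^{\log n}$ or $1.9^n$ never occur. We then ask whether the two cases can be told apart from the schemas. We give an algorithm for unary domains whose independent evolution is invertible, and prove that neither restriction can be removed. Finally we turn to lossy linear compressions. For a fixed tolerance, the optimal dimension grows as an integer power of $n$, and additively separable features attain that rate.

Additive value functions have long been used as an approximation in relational planning [4]. Our results show that, for belief compression with local actions, no other linear features scale better. Gaps between polynomial and exponential growth are known for hereditary classes of graphs [14], and boundedness of Petri nets is decidable [6]. Those results concern sets of configurations, whereas we must handle linear combinations, which can cancel. Linear algebra under permutation symmetry is also used for weighted register automata [1], where the number of objects in play is bounded in advance. Our tools come from representation stability [2, 3], Gröbner methods [12] and the pattern matrix method [15], and we indicate where each is used.

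## 2 Background and Notation

### 2.1 POMDPs and Krylov Subspaces

All state, action and observation sets are finite, and the discount factor is $0<\gamma<1$. Let $T^{a,z}(s,s')=Pr(s',z\mid s,a)$, and let $R^a$ be the reward vector of action $a$. Belief states are row vectors, and functions of the state are column vectors. For a word $w=a_1z_1\cdots a_tz_t$ of length $|w|=t$, put $T^w=T^{a_1,z_1}\cdots T^{a_t,z_t}$. A *policy* $\pi$ maps observation histories to actions. Its value at belief $b$ is $b\alpha^\pi$, for a vector $\alpha^\pi$.

We call a map $f$ on unnormalized beliefs a *lossless compression* if it satisfies the conditions of [10]: there are maps $\tilde R^a$ and $\tilde T^{a,z}$ with

$$bR^a=\tilde R^a(f(b))\quad\text{and}\quad f(bT^{a,z})=\tilde T^{a,z}(f(b))\qquad\forall b,a,z.\tag{1}$$

The *Krylov subspace* $K$ is the span of all vectors $T^wR^a$. If the columns of $F$ form a basis of $K$, then $f(b)=bF$ is lossless [10].

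No continuous lossless $f$ has fewer than $\dim K$ coordinates. Indeed, by Eq. 1, $f(b)$ determines every $bT^wR^a$, and hence $bF$. So $f$ is injective on a small ball of dimension $\dim K$ on which $b\mapsto bF$ is injective, and invariance of domain gives the claim.

### 2.2 Relational Domains and Additive Separability

A *domain* has finitely many predicates. Each predicate $p$ has an arity and a finite set $\Sigma_p$ of values. A *fact* is a predicate applied to objects, and facts of arity zero are global variables. A state of *instance $n$* assigns a value to every fact over the objects $[n]=\{1,\dots,n\}$. A fact lies *within* $A\subseteq[n]$ if all its arguments belong to $A$.

A domain also has finitely many *action schemas*. Schema $a$ has $r_a$ arguments, where $r_a\le r$ for a constant $r\ge1$. It specifies:

- a table $Pr_a(x',z\mid x)$ and a reward $R_a(x)$, where $x$ and $x'$ are the current and next values of the facts within its arguments;[^1]
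- a stochastic *background* matrix $E_{a,p}$ on $\Sigma_p$ for each predicate $p$.

An action $a(\mathbf o)$ applies a schema to a tuple $\mathbf o$ of distinct objects. The facts within $\mathbf o$ and the observation follow the table. Every other fact changes independently according to its background matrix. The domain has *no background* if all $E_{a,p}$ are identity matrices. We assume that some reward is nonzero. In algorithmic statements all parameters are rational.

Let $V_A$ be the space of functions of the facts within $A$. Write $V_n=V_{[n]}$, so that $V_n\subseteq V_{n+1}$, and let

$$V_n^{\le m}=\sum_{A\subseteq[n],\ |A|\le m}V_A .$$

This is the space of functions that separate additively into terms about at most $m$ objects. It has dimension $O(n^m)$. The expectation of such a function is determined by the *$m$-object marginals* of the belief state, that is, by the distributions of the facts within each set of at most $m$ objects. The *order* $\operatorname{ord}h$ of $h\ne0$ is the least $m$ with $h\in V_n^{\le m}$. We set $\operatorname{ord}0=-\infty$.

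For each predicate, fix a basis of $\mathbb R^{\Sigma_p}$ consisting of $1$ and rational functions of mean zero. A *monomial* is a product of one basis function per fact. Its *support* is the set of objects that occur in facts whose factor is not $1$. The monomials with support in $A$ form a basis of $V_A$. Hence $\operatorname{ord}h$ is the largest size of the support of a monomial in $h$.

The definition of an action gives

$$R^{a(\mathbf o)}\in V_{\mathbf o}\qquad\text{and}\qquad T^{a(\mathbf o),z}V_A\subseteq V_{A\cup\mathbf o}.\tag{2}$$

Since background matrices are stochastic, $T^{a(\mathbf o),z}h$ is the same function in every instance that contains the objects involved. All these operations commute with renaming of objects.

### 2.3 Representations of the Symmetric Group

We recall some standard facts (see [11]). Every real representation of $S_n$ is a direct sum of irreducible ones, and these are indexed by partitions of $n$. We write such a partition as $\lambda[n]=(n-|\lambda|,\lambda_1,\lambda_2,\dots)$, and call $|\lambda|$ the *depth* of the irreducible representation $S^{\lambda[n]}$. Its dimension is the number of standard tableaux of shape $\lambda[n]$. For $n\ge2|\lambda|$, this is a polynomial in $n$ of degree $|\lambda|$.

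For a representation $X$ of $S_n$, let $Q_jX$ be the quotient of $X$ by the span of the vectors $x-\sigma x$, where $\sigma$ fixes each of $1,\dots,j$. This is a representation of $S_j$, and $Q_j$ preserves exact sequences. By Pieri's rule, $Q_jS^{\lambda[n]}$ is the sum of the $S^\nu$ over all partitions $\nu$ of $j$ with

$$n-|\lambda|\ge\nu_1\ge\lambda_1\ge\nu_2\ge\lambda_2\ge\cdots .$$

The inequalities after the first imply $\nu_1\le j-|\lambda|+\lambda_1$. This yields two facts.

- **(P1)** $Q_jS^{\lambda[n]}$ does not depend on $n$ once $n-j\ge\lambda_1$.
- **(P2)** $Q_jS^{\lambda[n]}$ is zero if $j<|\lambda|$, and is $S^\lambda$ if $j=|\lambda|$.

In particular, an irreducible representation has depth at most $j$ exactly when it is spanned by vectors that are each fixed by all permutations of some $n-j$ objects. So all constituents of $V_n^{\le m}$ have depth at most $m$.

## 3 Lossless Compressions

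Fix a domain. Let $K_n$ be the Krylov subspace of instance $n$, and let $\kappa(n)=\dim K_n$. By Section 2.1, $\kappa(n)$ is the least dimension of a continuous lossless compression. Define the *order of the domain* as

$$d=\sup\{\operatorname{ord}h:\ h\in K_n,\ n\ge1\}.$$

**Theorem 1** *Every domain with local actions satisfies one of the following.*

1. *$d<\infty$. For $n\ge2(d+r)$, $\kappa(n)$ equals a polynomial in $n$ of degree exactly $d$. The optimal lossless compression is a linear function of the $d$-object marginals. For a fixed domain, it can be computed, along with the compressed model, in time polynomial in $n$.*
2. *$d=\infty$, and $\kappa(n)=\Omega(2^n/\sqrt n)$.*

*Moreover, if for a single $n$ the largest order $m$ in $K_n$ satisfies $0\le m\le n/2-r$, then $d=m$.*

For example, give each object a fact $x(o)\in\{\pm1\}$, and use no background. One schema pays $x(o)$, and another returns a noisy reading of $x(o)$. Each reading of a new object raises the order, so $d=\infty$. There are only $2^n$ states, so the bound in case 2 is tight up to the factor $\sqrt n$.

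Now add a global battery with values $0,\dots,c$, where $c\ge1$. Each reading uses one unit, and readings are uninformative once the battery is empty. Then $d=c+1$ and $\kappa(n)=\Theta(n^{c+1})$. The method of [10] that grows a self-sufficient family of variable sets finds no compression here, because any set containing the battery forces the same set with one more object. Thus separability in case 1 is a property of the Krylov subspace, and need not be visible in the individual tables.

The difficulty in Theorem 1 is that high order might first appear in an enormous instance, at the end of a word that mentions very many objects. We show that order $m$, if it appears at all, appears with about $2m$ objects.

### 3.1 Steady Towers

Let $P_n^i$ be the space whose basis is the set of $i$-tuples of distinct objects in $[n]$. An *ambient* sequence is a finite direct sum of sequences $(P_n^i\otimes V_n)_n$. This includes $(V_n)_n$ itself. A *tower* is a sequence of $S_n$-invariant subspaces $X_n$ of an ambient sequence, with $X_n\subseteq X_{n+1}$. It is *steady from $n_0$* if, for every $\lambda$, the multiplicity of $S^{\lambda[n]}$ in $X_n$ is the same for all $n\ge n_0$. The order of a tower in $(V_n)_n$ is the least $m\ge0$ that bounds the orders of its elements.

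The following lemma, and the way we apply it to kernels and images, follow the monotonicity and stability-degree arguments of [2, 3].

**Lemma 1** *For every tower, the map $Q_jX_n\to Q_jX_{n+1}$ is injective. A tower in $(V_n)_n$ of order at most $\ell$ is steady from $n_0\ge2\ell$ if $\dim Q_jX_n$ is constant on $n\ge n_0$ for each $j\le\ell$.*

**Proof** An ambient space has a basis that is permuted by $S_n$. Its quotient $Q_j$ has one basis vector for each orbit of the permutations fixing $1,\dots,j$. Suppose two basis elements over $[n]$ are related by such a permutation of $[n+1]$. Only the images of the objects they mention matter, so they are also related by such a permutation of $[n]$. The map is therefore injective for ambient sequences. It is injective for towers because $Q_j$ preserves injections.

Under the second hypothesis these injections are isomorphisms of $S_j$-representations. Let $c_\lambda(n)$ be the multiplicity of $S^{\lambda[n]}$ in $X_n$. It vanishes for $|\lambda|>\ell$. For $|\lambda|\le\ell$, (P2) shows that the multiplicity of $S^\lambda$ in $Q_{|\lambda|}X_n$ is $c_\lambda(n)$ plus a combination of the $c_\mu(n)$ with $|\mu|<|\lambda|$. By (P1) and $n\ge2\ell$, the coefficients do not depend on $n$. Induction on $|\lambda|$ shows that $c_\lambda(n)$ is constant. ∎

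For a tower $X$ in $(V_n)_n$, let $X_n^+$ be the span of all $R^{a(\mathbf o)}$ and all $T^{a(\mathbf o),z}X_n$ in instance $n$. This is one step of the Krylov iteration. The key point is that the threshold for steadiness depends on the order, and not on the number of steps taken.

**Lemma 2** *If $X$ has order at most $m$ and is steady from $n_0\ge2(m+r)$, then $X^+$ has order at most $m+r$ and is steady from the same $n_0$.*

**Proof** The bound on the order is Eq. 2. Consider the tower

$$Y_n=\bigoplus_aP_n^{r_a}\ \oplus\ \bigoplus_{a,z}P_n^{r_a}\otimes X_n .$$

The maps $\mathbf o\mapsto R^{a(\mathbf o)}$ and $\mathbf o\otimes h\mapsto T^{a(\mathbf o),z}h$ define a surjection $Y_n\to X_n^+$. It commutes with permutations and with the inclusions from $n$ to $n+1$. Its kernels $N_n$ therefore form a tower.

Let $j\le m+r$ and $n\ge n_0$. The space $Q_j(P_n^{r_a}\otimes X_n)$ has one summand for each orbit of tuples under the permutations fixing $1,\dots,j$. As $n-j\ge r$, the list of orbits does not depend on $n$. If the tuples of an orbit have $i$ entries outside $[j]$, their stabilizers permute $n-j-i$ objects, so the summand has dimension $\dim Q_{j+i}X_n$. Since $n-j-i\ge m$, this is constant by (P1) and the steadiness of $X$. Likewise $\dim Q_jP_n^{r_a}$ is the number of orbits. Hence

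$$\dim Q_jN_n+\dim Q_jX_n^+=\dim Q_jY_n$$

is constant. Both terms on the left are nondecreasing by Lemma 1, so both are constant. Now apply Lemma 1 to $X^+$ with $\ell=m+r$. ∎

**Lemma 3** *If a nonzero tower $X$ in $(V_n)_n$ has order $m$ and is steady from $n_0$, then $X_n$ has a constituent of depth $m$ for every $n\ge n_0$.*

**Proof** Choose $N\ge n_0$ and $h\in X_N$ containing a monomial $u$ with support $\{o_1,\dots,o_m\}$. Let $\tau_i$ exchange $o_i$ with the new object $N+i$, and put $\Delta=\prod_i(1-\tau_i)$. A nonempty product of the $\tau_i$ sends $h$ to a function that does not mention some $o_i$. So $u$ survives in $\Delta h$, and $\Delta$ is nonzero on $X_{N+m}$.

On the other hand, $\Delta$ annihilates any vector that is fixed by all permutations of the complement of a set of fewer than $m$ objects, since one of the commuting $\tau_i$ avoids that set. So $X_{N+m}$ has a constituent of depth at least $m$, and hence exactly $m$. Steadiness transfers it to every $n\ge n_0$. ∎

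### 3.2 Polynomial or Exponential

**Proof of Theorem 1** Let $K^0=0$ and $K^{t+1}=(K^t)^+$. These towers increase with $t$, and $K_n=K_n^t$ once $t$ is large enough for the given $n$. Let $d_t$ be the order of $K^t$. Then $d_0=0$, $d_t\le d_{t+1}\le d_t+r$ and $d=\sup_td_t$. By Lemma 2 and induction on $t$,

$$K^{t+1}\text{ is steady from }2(d_t+r).\tag{3}$$

Suppose $d<\infty$. Given $n,n'\ge2(d+r)$, choose $t$ large enough for both. Eq. 3 shows that $K_n$ and $K_{n'}$ have the same multiplicities $c_\lambda$. Therefore

$$\kappa(n)=\sum_{|\lambda|\le d}c_\lambda\dim S^{\lambda[n]} .$$

This is a polynomial, and its degree is $d$ by Lemma 3. Since $K_n\subseteq V_n^{\le d}$, the compressed belief $bF$ is a linear function of the $d$-object marginals.

To compute $F$, run the Krylov iteration in the monomial basis. There are $O(n^r)$ actions, and each acts by an explicit matrix from $V_n^{\le d}$ to $V_n^{\le d+r}$. A basis of $K_n$ is found among the vectors $T^wR^{a(\mathbf o)}$ with $|w|<\kappa(n)$, whose entries have polynomial bit length. The compressed model follows by solving linear equations.

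Suppose $d=\infty$. The set $D=\{d_t\}$ contains $0$, is unbounded, and has gaps of at most $r$. By Eq. 3 and Lemma 3, $K_n$ has a constituent of depth $j$ for each $j\in D$ with $1\le j\le n/2-r$. Any such constituent satisfies

$$\dim S^{\lambda[n]}\ \ge\ \dim S^{(n-j,j)}=\binom nj\frac{n-2j+1}{n-j+1}.$$

To see the inequality, take a standard tableau of shape $(n-j,j)$ and write its second row into the shape $\lambda$, row by row. This gives a standard tableau of shape $\lambda[n]$, and the map is injective. For $n/2-2\sqrt n\le j\le n/2-\sqrt n$, the right side is $\Omega(2^n/n)$ by Stirling's formula. For large $n$, this range lies in $[1,n/2-r]$ and contains at least $\lfloor\sqrt n/r\rfloor$ members of $D$. Summing over them gives $\kappa(n)=\Omega(2^n/\sqrt n)$.

Finally, suppose the largest order in $K_n$ is $m\le n/2-r$. If $d_t\le m$, then $K^{t+1}$ is steady from $n$ by Eq. 3. By Lemma 3, $K_n$ has a constituent of depth $d_{t+1}$, so $d_{t+1}\le m$. Induction gives $d=m$. ∎

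Case 1 also applies to models without symmetry. Suppose a POMDP uses only some of the actions of instance $n$, for example those along the edges of a network, or uses mixtures of them. Its Krylov subspace still lies in $K_n$.

### 3.3 Deciding Compressibility

The last part of Theorem 1 provides a finite certificate for $d<\infty$. We now look for a certificate for $d=\infty$. Call a domain *unary* if all its predicates have arity at most one. Its schemas may still make several objects interact.

**Theorem 2** *There is an algorithm that, given a unary domain with invertible background matrices, decides which case of Theorem 1 holds.*

We view a state as a word in $G\times\Sigma^n$, where $G$ is the set of joint values of the global variables and $\Sigma$ is the set of joint values of the facts about one object. For $h\in\bigcup_nV_n$, let

$$\omega(h)=\sup_w\operatorname{ord}(T^wh),$$

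where $w$ may mention any objects. Call $h$ *bounded* if $\omega(h)<\infty$. We have $\omega(h+h')\le\max(\omega(h),\omega(h'))$ and $\omega(T^wh)\le\omega(h)$, and $\omega$ is invariant under renaming. The bounded functions thus form a subspace $B$. The domain has $d=\infty$ exactly when the reward of some schema is unbounded.

For an object $o$ and a row vector $\phi\in\mathbb R^\Sigma$, define the *contraction*

$$C_{o,\phi}h=\sum_{x\in\Sigma}\phi(x)\,h|_{o\leftarrow x},$$

where $h|_{o\leftarrow x}$ is $h$ with the state of $o$ fixed to $x$. The contraction is *strict* if $\phi\mathbf 1=0$.

**Lemma 4** *We have $\omega(C_{o,\phi}h)\le\omega(h)$. If the contraction is strict, then $\omega(C_{o,\phi}h)\le\omega(h)-1$.*

**Proof** A contraction does not increase the order. A strict one annihilates the monomials that do not mention $o$ and removes $o$ from the others, so it lowers the order by at least one.

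Since $C_{o,\phi}h$ does not mention $o$, renaming shows that we need only consider words $w$ that avoid $o$. Such a word acts on the state of $o$ by a product $E_w$ of background matrices. Hence

$$T^wC_{o,\phi}h=C_{o,\phi E_w^{-1}}T^wh .$$

As $E_w\mathbf 1=\mathbf 1$, the contraction on the right is strict if the one on the left is. ∎

The next lemma is an instance of the Gröbner argument for noetherianity in [12].

**Lemma 5** *There is an $M$ such that every unbounded $h\in V_n$ remains unbounded after suitably fixing the states of all but at most $M$ objects.*

**Proof** Let $I_n$ be the annihilator of $B\cap V_n$. Its elements are linear combinations of words in $G\times\Sigma^n$. Inserting a given letter at a given position is adjoint to fixing the state of that object. By Lemma 4, insertion therefore maps $I_n$ into $I_{n+1}$. It also preserves the lexicographic order on words of equal length. So the set of leading words of nonzero elements of the $I_n$ is closed under insertion.

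By Higman's lemma [5], any set of words over a finite alphabet has finitely many minimal elements in the subsequence order. Apply this for each value in $G$, and let $M$ bound the lengths of the minimal leading words. The leading word of any element of $I_n$ can be cancelled by subtracting an iterated insertion of an element of some $I_j$ with $j\le M$. Repeating this shows that such insertions span $I_n$.

If $h\notin B$, one of these insertions pairs nontrivially with $h$. The corresponding restriction of $h$ pairs nontrivially with $I_j$, so it is not in $B$. ∎

Lemma 5 lets us discard objects without losing unboundedness. We next show that we can discard one that contributes to the order.

**Lemma 6** *If $h$ is unbounded, then some strict contraction of some $T^wh$ is unbounded.*

**Proof** Call a function *tame* if all its strict contractions are bounded. The tame functions form a subspace that contains $B$. Suppose that every $T^wh$ is tame. Take $M$ as in Lemma 5, enlarged so that $M\ge\operatorname{ord}h$.

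Let $U_o$ be contraction at $o$ with the uniform distribution. The part of $g\in V_n$ whose monomials have support exactly $A$ is

$$g_A=\prod_{o\in A}(1-U_o)\prod_{o\in[n]\setminus A}U_o\ g .$$

We claim that $g_A$ is bounded if $g$ is tame and $|A|>M$. Fixing all but at most $M$ objects fixes some $o\in A$. Applying $1-U_o$ and then fixing $o$ is a strict contraction. The remaining operators commute with it, and they preserve $B$ by Lemma 4. So all these restrictions of $g_A$ are bounded, and Lemma 5 proves the claim.

Let $\beta<\infty$ bound $\omega$ on the finite-dimensional space $B\cap V_{M+r}$. We show by induction on $|w|$ that

$$T^wh=g+e\qquad\text{with}\quad\operatorname{ord}g\le M,\quad\omega(e)\le\beta .$$

For the empty word take $e=0$. Now apply one more matrix $T$. The function $Tg=TT^wh-Te$ is tame and has order at most $M+r$. Each of its parts $(Tg)_A$ with $|A|>M$ is bounded and mentions at most $M+r$ objects, so it has $\omega\le\beta$. Adding these parts to $Te$ completes the induction.

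It follows that $\omega(h)\le\max(M,\beta)$, a contradiction. ∎

**Proof of Theorem 2** For $M\ge r$, a *move* is a linear map $V_M\to V_M$ composed of four steps:

1. apply some $T^w$, where $w$ mentions objects in some $[N]\supseteq[M]$;
2. apply a strict contraction $h\mapsto h|_{o\leftarrow x}-h|_{o\leftarrow x'}$ at some $o\in[N]$;
3. fix the states of all but at most $M$ of the other objects in $[N]$;
4. rename the remaining objects into $[M]$.

Moves are rational matrices and can be enumerated. A *certificate* consists of a number $M\ge r$, a reward $R=R^{a(1,\dots,r_a)}$, and a product of $\dim V_M$ moves that does not annihilate $R$.

Suppose a certificate exists, and let $\mathcal M$ be the finite set of moves in it. Let $N_j$ be the common kernel of all products of $j$ moves from $\mathcal M$. Then $N_0=0$ and $N_{j+1}=\bigcap_{\Phi\in\mathcal M}\Phi^{-1}(N_j)$. This chain increases, and it is constant from its first repetition on, which occurs by $j=\dim V_M$. So for every $j$, some product of $j$ moves from $\mathcal M$ does not annihilate $R$. Lemma 4 gives $\omega(R)\ge j$. Hence $d=\infty$.

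Conversely, suppose $d=\infty$, so that some reward $R$ is unbounded. Take $M\ge r$ as in Lemma 5. Every strict contraction is a linear combination of those in step 2. By Lemmas 6 and 5, every unbounded element of $V_M$ is therefore sent to an unbounded element by some move. Iterating from $R$ gives a certificate.

The algorithm runs two searches in parallel. One looks for a certificate. The other computes $K_n$ for $n=2r,2r+1,\dots$, and stops if the largest order is at most $n/2-r$. By Theorem 1 and the above, exactly one of them stops. ∎

### 3.4 Limits of Decidability

Both hypotheses of Theorem 2 are needed.

**Theorem 3** *It is undecidable whether $d<\infty$, both for (a) unary domains with arbitrary background and for (b) domains with predicates of arity at most two and no background.*

**Proof** It is undecidable whether a deterministic two-counter machine, started with zero counters, keeps its counters bounded. Otherwise we could decide halting, contrary to [7]: an unbounded run does not halt, and a bounded run can be simulated until it halts or repeats. We make the Krylov iteration simulate such a machine.

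Use one global variable, with a mean-zero basis function $c_q$ for each control state $q$. All other facts take values $\pm1$, and there is a single observation. Let $g$ be any map that sends each monomial in the facts within a schema's arguments to another such monomial or to zero, with $g1=0$. Let $U$ be the table that resamples all these facts uniformly. For small rational $\eta>0$, the matrix $U+\eta g$ is a valid table. Since $U$ annihilates every monomial containing some $c_q$, this table acts on those monomials as $\eta g$. We can therefore specify a schema by a rewriting rule. Monomials to which the rule does not apply are sent to zero.

Each branch of each instruction gets a schema that replaces $c_q$ by the next control factor $c_{q'}$. It treats the counter $i\in\{1,2\}$ as follows.

(a) The counter is the number of factors $x_i(o)$ in the monomial.

- An increment adds $x_i(o)$, provided that $o$ has no factor.
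- A decrement requires $x_i(o)$ and removes it.
- A zero test has no arguments, and its background resamples all facts $x_i(o)$ uniformly. This annihilates the monomial unless the counter is zero.

All other backgrounds are identities. The initial configuration is $c_{q_0}$.

(b) The value $k$ is stored as a list of distinct objects $o_0,\dots,o_k$, by the factors $\mathit{bottom}_i(o_0)$, $\mathit{top}_i(o_k)$, all $\mathit{used}_i(o_j)$ and all $\mathit{next}_i(o_{j-1},o_j)$.

- An increment on $(o,o')$ requires $\mathit{top}_i(o)$ and the absence of any factor of counter $i$ that mentions $o'$ within $\{o,o'\}$. It replaces $\mathit{top}_i(o)$ by $\mathit{next}_i(o,o')\,\mathit{used}_i(o')\,\mathit{top}_i(o')$.
- A decrement is the reverse replacement.
- A zero test on $o$ requires $\mathit{top}_i(o)\,\mathit{bottom}_i(o)$.

The initial configuration is $c_{q_0}$ with both lists consisting of the same single object.

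In either case, add a schema that changes nothing and whose reward is the initial monomial. Set all other rewards to zero. The nonzero vectors $T^wR^{a(\mathbf o)}$ are multiples of monomials that encode reachable configurations, and every reachable configuration occurs. So $d<\infty$ exactly when the counters are bounded. ∎

Without zero tests, and with any number of counters and nondeterministic instructions, construction (a) encodes Petri nets and needs no background. Theorem 2 thus extends the decidability of Petri net boundedness [6] to rules with signed weights and cancellation.

## 4 Lossy Compressions

Our first example shows that a single reusable sensor can put a domain in the exponential case, so we also consider approximation. The *error* of a linear compression $F$ is the least $\epsilon$ such that, for each policy $\pi$, some function $\tilde V^\pi$ satisfies

$$|b\alpha^\pi-\tilde V^\pi(bF)|\le\epsilon\qquad\text{for all belief states }b .$$

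The functions $\tilde V^\pi$ are unrestricted. A lower bound on this error therefore holds however the compressed model is built.

The error equals $\sup_\pi\operatorname{dist}(\alpha^\pi,L)$, where $L$ is spanned by $\mathbf 1$ and the columns of $F$, and distances are in max-norm. One inequality is immediate. For the other, duality shows that a positive distance equals $\mu\alpha^\pi$ for some $\mu$ that annihilates $L$ and has $\|\mu\|_1=1$. Then $\mu=(b-b')/2$ for two beliefs with $bF=b'F$, and $\tilde V^\pi$ errs by at least $\mu\alpha^\pi$ on one of them.

Let $e_m$ be the worst error of the $m$-object marginals over all instances:

$$e_m=\sup_n\sup_\pi\operatorname{dist}(\alpha^\pi,V_n^{\le m}).$$

By Eq. 2, the first $\lfloor m/r\rfloor$ rewards of any policy contribute a function of order at most $m$. If $R_{\max}$ bounds the absolute rewards, then

$$e_m\le\frac{R_{\max}\,\gamma^{\lfloor m/r\rfloor}}{1-\gamma}.\tag{4}$$

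So for every $\epsilon>0$ there is a least integer $m(\epsilon)\ge0$ with $e_{m(\epsilon)}\le\epsilon$.

### 4.1 Optimality of Marginals

**Theorem 4** *Fix a domain with local actions, a discount factor and $\epsilon>0$, and let $m=m(\epsilon)$. If $m\ge1$, the least dimension of a linear compression of instance $n$ with error at most $\epsilon$ is $\Theta(n^m)$. If $m=0$, it is $O(1)$. In both cases the $m$-object marginals attain the bound.*

The lower bound adapts Sherstov's pattern matrix method [15].

**Proof** The upper bound holds by the definition of $m$. Let $m\ge1$. Since $e_{m-1}>\epsilon$, some policy of some instance $t$ has a value vector $\alpha$ at distance $e>\epsilon$ from $V_t^{\le m-1}$. Write $\langle g,h\rangle=\mathbb E[gh]$ for the uniform distribution on states. By duality there is $\psi\in V_t$ with

$$\mathbb E|\psi|=1,\qquad\langle\psi,\alpha\rangle=e,\qquad\psi\perp V_t^{\le m-1}.$$

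For an injection $\sigma:[t]\to[n]$, let $\alpha_\sigma$ and $\psi_\sigma$ be the renamed functions. Each $\alpha_\sigma$ is the value vector of a policy of instance $n$.

Suppose $F$ has $k$ columns and error at most $\epsilon$. Choose $g_\sigma\in L$ with $\|\alpha_\sigma-g_\sigma\|_\infty\le\epsilon$, and let $\Pi$ be the orthogonal projection onto $L$. Then

$$e-\epsilon\le\langle\psi_\sigma,g_\sigma\rangle\le\|\Pi\psi_\sigma\|_2\,(\|\alpha\|_\infty+\epsilon).\tag{5}$$

If the images of $\sigma$ and $\tau$ share fewer than $m$ objects, then $\langle\psi_\sigma,\psi_\tau\rangle=0$. This is because averaging $\psi_\tau$ over the facts not within the image of $\sigma$ leaves a function of order below $m$. For uniformly random $\tau$, the images share at least $m$ objects with probability at most $p=\binom tm(t/n)^m$.

Divide the Gram matrix of the $\psi_\sigma$ by the number of injections. Its absolute row sums, and hence its eigenvalues, are at most $p\|\psi\|_2^2$. It has the same nonzero eigenvalues as the operator $H:h\mapsto\mathbb E_\sigma\langle\psi_\sigma,h\rangle\psi_\sigma$. Therefore

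$$\mathbb E_\sigma\|\Pi\psi_\sigma\|_2^2=\operatorname{tr}(\Pi H)\le(k+1)\,p\,\|\psi\|_2^2 .$$

By Eq. 5, the left side is at least a positive constant independent of $n$. Hence $k=\Omega(1/p)=\Omega(n^m)$. ∎

The marginals can also be updated recursively, if nonlinear updates and a factor $2/(1-\gamma)$ in the error are allowed. Given a vector of $m$-object marginals, select a belief consistent with it. Use that belief for the reward, the observation probabilities and the Bayes update, and then compress again. Two beliefs with the same marginals give any policy values within $2e_m$ of each other. The worst evaluation error $\Delta$ of this model thus satisfies $\Delta\le2e_m+\gamma\Delta$. We make no claim about the cost of the selection.

### 4.2 Dependence on the Tolerance

If $d<\infty$, then $m(\epsilon)\le d$ for every $\epsilon$. In general, Eq. 4 gives $m(\epsilon)=O(\log(1/\epsilon))$. For unary domains without background, the certificates of Section 3.3 exclude everything in between.

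**Theorem 5** *Consider a unary domain with rational parameters and no background, in which some schema has zero reward. If $d=\infty$, then $m(\epsilon)=\Theta(\log(1/\epsilon))$ as $\epsilon\to0$.*

**Proof** The proof of Theorem 2 gives a reward $R$ and a finite set of moves such that, for each $j\ge1$, some product of $j$ of these moves sends $R$ to a nonzero vector $h_j$. The moves and $R$ are rational, so $\|h_j\|_\infty\ge c^j$ for a constant $c>0$. Let $\ell$ bound the lengths of the words in these moves.

Carry out each move on the objects kept by the previous move together with fresh objects. Without background, a contraction commutes with every action that does not mention its object. Up to renaming, therefore, $h_j=\Psi T^wR$, where $|w|\le\ell j$ and $\Psi$ takes a difference at each of $j$ objects and fixes some others. The map $\Psi$ has max-norm at most $2^j$ and annihilates all functions of order below $j$. So $T^wR$ is at distance at least $(c/2)^j$ from those functions.

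Consider two policies that follow $w$ for as long as the observations match. On completing $w$, the first takes the action with reward $R$. In all other situations both take an action with zero reward. Their value vectors differ by $\gamma^{|w|}T^wR$. Hence

$$e_{j-1}\ge\tfrac12(\gamma^\ell c/2)^j .$$

Together with Eq. 4, this proves the theorem. ∎

## 5 Concluding Remarks

For relational domains with local actions, we have determined what kind of structure permits value-directed compression. A lossless compression of dimension $o(2^n/\sqrt n)$ exists only when the Krylov subspace is additively separable of bounded order, and the optimal compression can then be found without enumerating states. At any fixed tolerance, additively separable features are also optimal among linear compressions, up to a constant factor that depends on the domain, the discount and the tolerance.

Several questions remain. We do not know whether the factor $\sqrt n$ in Theorem 1 can be removed, and our proof of Theorem 2 gives no bound on the running time. Our lower bounds concern reward prediction and the evaluation of all policies at all beliefs. A compression that need only support one good policy may be smaller. Finally, locality excludes effects that depend on counts or quantifiers over all objects, and it would be useful to know what takes the place of additive separability there.

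## Footnotes

[^1]: A state reward $R$ that sums a term $\rho_p$ over every non-global fact of each predicate $p$ can be put in this form when all schemas share the same background $E_p$. Let $\Phi$ be the corresponding sum of the terms $(I-\gamma E_p)^{-1}\rho_p$. The shaped reward $R+\gamma\sum_zT^{a,z}\Phi-\Phi$ of [8] depends only on the facts within the action's arguments. It shifts every value vector by the same function $-\Phi$.
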